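# A Derivative-free Method to Solve Convex Constrained Equations that Are Monotone up to an Unknown Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiss, Alshahrani and Syed state that two conjugate gradient projection methods achieve $\liminf\|G(x_k)\|=0$ for monotone equations with convex constraints. We weaken the hypothesis and strengthen the conclusion. The map $G$ only has to become monotone after multiplication by an unknown nonsingular matrix. The closed convex constraint set is arbitrary, and $G$ may also have zeros outside it. We give a derivative-free method whose residuals at feasible points tend to zero under continuity alone. For Hölder continuous $G$, it reaches residual $\varepsilon$ after a number of evaluations polynomial in the dimension and in $\log(1/\varepsilon)$, with polylogarithmic dependence on the condition number of the matrix. The two earlier methods can diverge on this class. If monotonicity is relaxed to the corresponding Minty condition, every method needs exponentially many evaluations.

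## 1 Introduction

Consider a closed convex set $\Gamma\subset\mathbb R^n$ and a continuous map $G:\mathbb R^n\to\mathbb R^n$. The task is to solve
$$G(x)=0,\qquad x\in\Gamma, \tag{1}$$
using only values of $G$ and the projection $\Pi_\Gamma$. Such problems occur in chemical equilibrium, complementarity and sparse recovery, where Jacobians may be expensive or may not exist.

Many derivative-free methods for (1) use the hyperplane step of Solodov and Svaiter [19],
$$z_k=x_k+\alpha_kp_k,\qquad x_{k+1}=\Pi_\Gamma\Big(x_k-\gamma\frac{G(z_k)^T(x_k-z_k)}{\|G(z_k)\|^2}G(z_k)\Big), \tag{2}$$
with $G(x_k)^Tp_k<0$. Sabi'u et al. [17] and Zheng et al. [21] chose conjugate gradient directions $p_k$. Hamiss et al. [11] generalized these to the methods GMOPCGM and GCGPM. Their main theorems give $\liminf\|G(x_k)\|=0$ for monotone $G$, with Lipschitz continuity assumed for the second method; see also [12]. Ibrahim et al. [13] allow pseudomonotone maps that are not Lipschitz continuous.

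Cutting-plane methods give bounds polynomial in $n$ and $\log(1/\varepsilon)$. Nemirovski et al. [14] treat monotone problems. Anagnostides et al. [1] need only the Minty condition $G(x)^T(x-x^*)\ge0$, and they also handle a weighted form of it for harmonic games. Soleymani et al. [18] treat Minty inclusions with a resolvent oracle. D'Orazio et al. [9] study monotonicity hidden by a known parametrization.

Monotonicity and the Minty condition depend on how the system is written. Exchanging two equations can destroy both, although the solutions stay the same. We therefore assume only that
$$(G(x)-G(x'))^TH_*(x-x')\ge0\qquad\text{for all }x,x'\in\mathbb R^n \tag{3}$$
for some **unknown** nonsingular matrix $H_*$, which need not be symmetric or definite. The setting of [11] is $H_*=I$. Condition (3) also covers:

- $G(x)=AG_0(Bx)$ with $G_0$ monotone and $A,B$ nonsingular, by taking $H_*=A^{-T}B$;
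- every square linear system, by the polar decomposition;
- fixed point problems for maps that are nonexpansive in an unknown Euclidean norm.

The main difficulty is the constraint. A value of $G$ gives a linear inequality for the pair $(H_*,H_*x^*)$, but the condition $x^*\in\Gamma$ is not convex in this pair. Moreover, a matrix can be consistent with all observed values and still produce hyperplanes that cut off the feasible zeros.

Our contributions are as follows.

1. Under (3), with an arbitrary $\Gamma$ and Hölder continuous $G$, a feasible point with $\|G(x)\|\le\varepsilon$ is found with $\operatorname{poly}(n,\log(1/\varepsilon))$ evaluations (Theorem 2). We know of no earlier such bound for this constrained problem.
2. For merely continuous $G$, the bound is expressed through the modulus of continuity. No problem constant has to be known (Corollary 1).
3. GMOPCGM and GCGPM can diverge under (3), so a different method is needed (Problem 3.1).
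4. The complexity becomes exponential if (3) is weakened to its Minty form, or if $G$ may be evaluated only on $\Gamma$ (Problems 3.2 and 3.3).

Section 2 derives and analyzes the method. Section 3 gives the examples, and the last section concludes.

## 2 A Generalized Derivative-Free Method

We make two assumptions.

- **(A1)** $G$ is continuous and (1) has a solution $x^*$.
- **(A2)** Condition (3) holds for some nonsingular $H_*$.

Let $n\ge2$. Translate so that $0\in\Gamma$, and scale so that $\|H_*\|=1$. Norms are Euclidean for vectors and spectral for matrices, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. Fix
$$K\ge\max\{100,\ n+1,\ \|H_*^{-1}\|,\ \|x^*\|\},$$
and put
$$N=n(n+1),\quad R=K^{8n},\quad M=R^{2n+2},\quad \alpha=\frac1{24n},\quad \nu=\alpha^8,\quad P=\frac n\nu .$$
Let $\omega(s)$ be the maximum of $\|G(x)-G(x')\|$ over $x,x'\in\mathbb B_{2R}$ with $\|x-x'\|\le s$.

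Given $\varepsilon\in(0,1]$, choose three lengths $\delta,\eta,\sigma$ in this order.

**(C1)** Take $0<\delta\le1$ with $\omega(\delta)\le\varepsilon/2$. Put
$$J_0=\lceil2\alpha^{-2}\ln(2R/\delta)\rceil,\quad J=n(J_0+\lceil\log_2M\rceil),\quad \Lambda=8PM^22^J,\quad \varepsilon_1=\frac{\varepsilon}{2M^2\Lambda^{JP+1}}.$$

**(C2)** Take $0<\eta\le\delta/(16R^2)$ with $\omega(\eta)\le\varepsilon_1$. Put
$$m=\lceil n\log_2(R/\eta)\rceil+1,\qquad \varepsilon_2=\varepsilon_1\eta^{3m+3},\qquad \mu_k=\varepsilon_2\eta^{-3k}.$$

**(C3)** Take $0<\sigma\le\varepsilon_2$ with $\omega(\sigma)\le\varepsilon_2$. Put $\tau=\sigma\varepsilon_2/R$.

Uniform continuity on $\mathbb B_{2R}$ makes these choices possible. Dividing the segment from $x^*$ to $x$ into pieces of length at most $\delta$ gives
$$\|G(x)\|\le2R/\delta\qquad(x\in\mathbb B_{2R}). \tag{4}$$

The method has two phases. The first finds coordinates in which the residual is extremely small on the unit ball, while the distance to $x^*$ and the conditioning of the unknown matrix are at most $M$. It is essential that $M$ does not depend on $\varepsilon_1$. The second phase moves towards $\Gamma$ and lets the residual grow by a controlled factor.

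### 2.1 Construction of the Coordinates

For an ellipsoid $E\subset\mathbb R^d$ with center $c$, write $E[\theta]=c+\theta(E-c)$. Call a closed halfspace a *cut* of $E$ if some point of $E[1/(2d)]$ lies outside its interior.

We use the shallow-cut ellipsoid update [4, 10]. For $d\ge2$, the intersection of $E$ with a cut lies in an explicitly given ellipsoid whose volume, divided by that of $E$, is at most
$$\Big(\frac{d^2-1/4}{d^2-1}\Big)^{(d-1)/2}\frac{d+1/2}{d+1}\le e^{-1/(8(d+1))}.$$
To *cut* $E$ means to replace it by this ellipsoid. Comparing volumes gives the first lemma.

**Lemma 1.** Start from a ball of radius $r_0$. If a ball of radius $r_1$ inside it is contained in all the cuts, then there are at most $8d(d+1)\ln(r_0/r_1)$ cuts.

We apply this to pairs $W=(H,b)\in\mathbb R^{n\times n}\times\mathbb R^n=\mathbb R^N$, with the Euclidean norm of $\mathbb R^N$. The target is $W_*=(H_*,H_*x^*)$, and $\|W_*\|\le K+1$. Cutting in a space of maps, with queries at the zeros or fixed points of the candidate map, is an idea used in [6, 7, 20].

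**Lemma 2.** If $W_*\in E\subset\mathbb R^N$, then some $(H,b)\in E[1/(4N)]$ satisfies $|\det H|\ge(8NK)^{-n}\ge K^{-6n}$.

*Proof.* Let $c$ be the center of $E$, and let $f(s)$ be the determinant of the matrix part of $c+s(W_*-c)$. This polynomial has degree at most $n$, and $|f(1)|\ge K^{-n}$. Chebyshev's growth bound for polynomials gives
$$|f(1)|\le(8N)^n\max_{|s|\le1/(4N)}|f(s)|.$$
The points with $|s|\le1/(4N)$ lie in $E[1/(4N)]$. ∎

For two points $x,x'$ define the linear functional
$$\ell_{x,x'}(H,b)=(G(x)-G(x'))^TH(x-x').$$
If this functional gives no cut, its value at a central candidate bounds its unknown true value.

**Lemma 3.** Let $W_*\in E$ and $\widehat W\in E[1/(4N)]$. If $\ell=\ell_{x,x'}$ exceeds $-\tau$ throughout $E[1/(2N)]$, then
$$0\le\ell(W_*)\le5N(\ell(\widehat W)+\tau).$$

*Proof.* The first inequality is (3). Let $[\ell(c)-w,\ell(c)+w]$ be the range of $\ell$ on $E[1/(2N)]$. Then
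$$\ell(\widehat W)\ge\ell(c)-w/2>w/2-\tau.$$
Consequently
$$\ell(W_*)\le\ell(\widehat W)+(2N+\tfrac12)w\le(4N+2)(\ell(\widehat W)+\tau).\qquad∎$$

#### 2.1.1 Rescaling Algorithm

Suppose that $X$ is nonsingular and $\|X^{-1}d\|_\infty>2$. To *exchange $d$ into $X$* means to replace by $d$ a column $j$ for which $|(X^{-1}d)_j|>2$. By Cramer's rule, this more than doubles $|\det X|$. It is the barycentric spanner step of Awerbuch and Kleinberg [2].

**Algorithm 1.** Start with $E$ equal to the ball of radius $2K$ about the origin of $\mathbb R^N$.

1. Choose $\widehat W=(\widehat H,\hat b)\in E[1/(4N)]$ with $|\det\widehat H|\ge K^{-6n}$. If $\|\widehat W\|>2K$, cut $E$ by $\{W:\langle\widehat W,W\rangle\le\|\widehat W\|^2\}$ and repeat this step.

2. Put $y_0=\widehat H^{-1}\hat b$, $F=\widehat H^TG$ and $\Omega=y_0+\mathbb B_R$. If $\|G(y_0)\|>2\varepsilon_2$, put
$$z=y_0-\frac\sigma R\,\widehat H^{-1}\frac{G(y_0)}{\|G(y_0)\|},$$
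cut $E$ by $\{(H,b):G(z)^T(Hz-b)\ge-\tau\}$, and go to Step 1.

3. Put $X=\eta I$. In rounds $k=1,2,\dots$ do the following.
   - (a) If $\|X^{-1}\eta e_j\|_\infty>2$ for some $j$, exchange $\eta e_j$ into $X$ and start the next round.
   - (b) Otherwise compute $x_a=\operatorname{Solve}(\mu_ka)$ for each of the $2n$ vectors $a=\pm X^{-T}e_j$. If $\|X^{-1}(x_a-y_0)\|_\infty>2$ for some $a$, exchange $x_a-y_0$ into $X$ and start the next round.
   - (c) Otherwise return $\widehat H$, $y_0$ and $X$.

**Monitor.** After each evaluation in Step 3, inspect all pairs $x,x'$ evaluated since the last visit to Step 1. If $\min_{E[1/(2N)]}\ell_{x,x'}\le-\tau$ for some pair, cut $E$ by $\{\ell_{x,x'}\ge-\tau\}$ and go to Step 1.

**Solve$(q)$.** Put $V=F-q$ and run a separate ellipsoid method in $\mathbb R^n$, starting from $\Omega$. Let $x$ be its current center.

- If $x\notin\Omega$, cut by $\{v:(x-y_0)^T(v-x)\le0\}$.
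- If $x\in\Omega$, let $x'$ maximize $V(x)^T(x-x')$ over $\Omega$. Return $x$ if the maximum is at most $R^2\varepsilon_2$. Otherwise put $z=x+\frac{\sigma}{2R}(x'-x)$ and cut by $\{v:V(z)^T(v-x)\le0\}$.

The cut at a displaced point in Solve follows [1]. The alternative between solving a variational inequality and exposing a violation of monotonicity also appears in [7].

#### 2.1.2 Analysis of the Rescaling Algorithm

Write $F_*=H_*^TG$. This map is monotone, and its modulus of continuity on $\mathbb B_{2R}$ is at most $\omega$.

Once Step 1 has been passed, $\|\widehat H\|\le2K$ and $\|\widehat H^{-1}\|\le(2K)^{n-1}K^{6n}$. With $S=\widehat H^{-1}H_*$, it follows that
$$F_*=S^TF,\qquad \|\widehat H^{-1}\|,\ \|S\|\le R,\qquad |\det S|\ge1/R,\qquad \|y_0\|\le R/2,\qquad x^*\in\Omega. \tag{5}$$
In particular, all evaluations take place in $\mathbb B_{2R}$.

**Lemma 4.** The ellipsoid $E$ always contains $W_*$, and Step 1 is visited $O(N^2\ln(1/\sigma))$ times.

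*Proof.* The cuts in Step 1 contain the initial ball.

In Step 2 let $\ell(H,b)=G(z)^T(Hz-b)$. Condition (3) gives $\ell(W_*)\ge0$. Since $\|z-y_0\|\le\sigma$,
$$\ell(\widehat W)\le-\frac\sigma R\big(\|G(y_0)\|-\omega(\sigma)\big)<-\tau.$$
Thus the halfspace used there is a cut.

By (4), this functional and all the functionals $\ell_{x,x'}$ have norm at most $16R^2/\delta\le1/\eta$. They are nonnegative at $W_*$. Every cut therefore contains the ball of radius $\tau\eta\ge\sigma^4$ about $W_*$. Lemma 1 gives the count, and Lemma 2 shows that Step 1 is always possible. ∎

As long as the monitor does not interrupt, Lemma 3 gives, for all inspected pairs,
$$0\le(F_*(x)-F_*(x'))^T(x-x')\le5N\big[(F(x)-F(x'))^T(x-x')+\tau\big]. \tag{6}$$
We assume no monotonicity of $F$ at any other points.

**Lemma 5.** If $\|q\|\le1$, then Solve$(q)$ returns or is interrupted within $O(n^2\ln(1/\sigma))$ iterations.

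*Proof.* Consider any finite number of uninterrupted iterations that end in cuts. Let $x_i$ be those centers that lie in $\Omega$, and let $z_i$ be the displaced points. Then
$$V(z_i)^T(x_i-z_i)\ge\frac{\sigma}{2R}\big(R^2\varepsilon_2-4KR\,\omega(\sigma)\big)\ge2\tau.$$

We use the argument of Debrunner and Flor [8]. For convex weights $\lambda_i$ and $\bar z=\sum\lambda_iz_i$, inequality (6) gives
$$\sum_i\lambda_iV(z_i)^T(\bar z-z_i)=-\frac12\sum_{i,j}\lambda_i\lambda_j(V(z_i)-V(z_j))^T(z_i-z_j)\le\frac\tau2.$$
By the minimax theorem, some $x^\circ\in\Omega$ satisfies $V(z_i)^T(x^\circ-z_i)\le\tau/2$ for all $i$. Hence $V(z_i)^T(x^\circ-x_i)\le-\tau$.

By (4), $\|V(z_i)\|\le1/\eta$. All cuts thus contain $\Omega\cap(x^\circ+\mathbb B_{\tau\eta})$, which contains a ball of radius $\tau\eta/2$. Lemma 1 completes the proof. ∎

**Lemma 6.** Step 3 has at most $m$ rounds. In round $k$, the point $y_0$ and all outputs of earlier rounds satisfy
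$$\|F(x')\|\le\eta\mu_k. \tag{7}$$
For each output $x_a$ of round $k$, the vector $g_a=F(x_a)/\mu_k$ satisfies
$$R\|g_a-a\|\le a^T(x_a-y_0)+1. \tag{8}$$

*Proof.* The number $|\det X|$ starts at $\eta^n$, doubles at every exchange, and never exceeds $R^n$. This bounds the number of rounds, and so $\mu_k\le\varepsilon_1\eta^3$.

Whenever (b) is reached, all entries of $X^{-1}$ are at most $2/\eta$ in absolute value. Hence
$$\|a\|\le2\sqrt n/\eta,\qquad\|X^{-1}\|\le2n/\eta. \tag{9}$$
In particular $\|\mu_ka\|\le1$, and Lemma 5 applies.

For $k=1$, (7) follows from $\|F(y_0)\|\le4K\varepsilon_2$. Assume (7) in round $k$. Dividing the stopping test of Solve by $\mu_k$ gives
$$(g_a-a)^T(x_a-y_0)+R\|g_a-a\|\le R^2\varepsilon_2/\mu_k\le\tfrac12.$$
By (6) and (7),
$$g_a^T(x_a-y_0)\ge-\tau/\mu_k-\eta R\ge-\tfrac12.$$
These two inequalities prove (8). It follows that $\|g_a\|\le2\|a\|+1\le\eta^{-2}$. Thus $\|F(x_a)\|\le\eta\mu_{k+1}$, which completes the induction. ∎

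Call a column of the returned $X$ *long* if it entered in (b), and *short* otherwise. A short column has the form $\eta e_j$. Define
$$x(u)=y_0+\frac1{2n}\sum_{d\text{ long}}d+\frac{Xu}{4n},\qquad \Phi(u)=\frac{X^TF(x(u))}{M\eta\varepsilon_1},\qquad T=X^{-1}SX,$$
and define $u^*$ by $x(u^*)=x^*$. One value of $G$ gives one value of $\Phi$. The matrix $T$ is unknown.

**Theorem 1.** Algorithm 1 stops after $O(n^8\ln(1/\eta)\ln^2(1/\sigma))$ evaluations, and its output has the following properties.

1. $T^T\Phi$ is monotone on $\mathbb R^n$, and $\|T\|\|T^{-1}\|\le M$.
2. $\Phi(u^*)=0$ and $\|u^*\|\le M$.
3. If $\|u\|\le1$, then $x(u)\in\mathbb B_{2R}$ and $\|\Phi(u)\|\le1$.
4. $\|G(x(u))\|\le M^2\varepsilon_1\|\Phi(u)\|$ for all $u$.

*Proof.* The count follows from Lemmas 4–6, since $m=O(n\ln(1/\eta))$.

Let $\mu=\mu_k$ belong to the last round. Let $Z$ consist of $y_0$ and the points $y_0+d$ with $d$ long. In the last round $a^T(x_a-y_0)\le2$, so (8) gives
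$$\|g_a-a\|\le3/R. \tag{10}$$
For $x'\in Z$ we have $a^T(x'-y_0)\in\{0,\pm1\}$. Thus $g_a^T(x_a-x')\le3+6=9$. By (7), the bracket in (6) for the pair $x_a,x'$ is at most $10\mu$. Also, (5) and (7) give
$$|F_*(x')^T(x_a-x')|\le2R^2\eta\mu\le\mu.$$
Dividing (6) by $\mu$ therefore yields
$$-1\le g_a^TS(x_a-x')\le50N+1\qquad(x'\in Z). \tag{11}$$

*Part 1.* Since $SX=XT$, the map $T^T\Phi$ is a positive multiple of $u\mapsto X^TF_*(x(u))$, which is monotone.

Let $d$ be long. Subtracting the instances $x'=y_0$ and $x'=y_0+d$ of (11) gives $|g_a^TSd|\le50N+2$. By (5) and (10),
$$|a^TSd|\le50N+2+3R\le4R.$$
If $d$ is short, (9) gives $|a^TSd|\le2\sqrt nR$. Up to sign, the numbers $a^TSd$ are the entries of $T$. Hence
$$\|T\|\le R^2,\qquad\|T^{-1}\|\le\|T\|^{n-1}/|\det S|\le R^{2n-1}.$$

*Part 2.* Clearly $\Phi(u^*)=0$. Monotonicity of $F_*$ gives $g_a^TS(x_a-x^*)\ge0$. Together with (11), this shows
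$$g_a^TS(x^*-y_0)\le50N+1.$$
By (10), $a^TS(x^*-y_0)\le4R$ for all $2n$ vectors $a$. That is,
$$\|TX^{-1}(x^*-y_0)\|_\infty\le4R.$$
Therefore $\|X^{-1}(x^*-y_0)\|\le R^{2n+1}$, and $\|u^*\|\le4n(R^{2n+1}+1)\le M$.

*Part 3.* For $z\in\mathbb B_{2R}$ and $p'\in\operatorname{conv}Z$, monotonicity and (7) give
$$F_*(z)^T(p'-z)\le\max_{x'\in Z}F_*(x')^T(x'-z)\le4R^2\eta\mu\le\frac{\eta\varepsilon_1}{4n}. \tag{12}$$

Let $\|u\|\le1$ and write $x=x(u)=p+e$, where $e$ is the contribution of the short columns. Then $\|e\|\le\eta/4$. The coefficients of the long columns in $p-y_0$ lie in $[1/(4n),3/(4n)]$. Hence $p$ and all points $p\pm d/(4n)$ with $d$ long belong to $\operatorname{conv}Z\subset\Omega$. In particular $x\in\mathbb B_{2R}$.

If $F_*(p)\ne0$, apply (12) with $p'=p$ and $z=p-\eta F_*(p)/\|F_*(p)\|$. This gives
$$\|F_*(p)\|\le\omega(\eta)+\varepsilon_1\le2\varepsilon_1.$$
So in all cases $\|F_*(x)\|\le3\varepsilon_1$, and $|d^TF_*(x)|\le3\eta\varepsilon_1$ for short $d$.

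For long $d$, apply (12) with $z=x$ and $p'=p\pm d/(4n)$. We obtain
$$|d^TF_*(x)|\le\eta\varepsilon_1+4n\|F_*(x)\|\|e\|\le4n\eta\varepsilon_1.$$
Thus $\|X^TF_*(x)\|\le R\eta\varepsilon_1$. Since $X^TF=T^{-T}X^TF_*$, we conclude that $\|\Phi(u)\|\le R^{2n}/M\le1$.

*Part 4.* We have $G(x(u))=M\eta\varepsilon_1\widehat H^{-T}X^{-T}\Phi(u)$. Now use (5), (9) and $2nR\le M$. ∎

### 2.2 Passage to the Constraint Set

The second phase uses only the norm of $\Phi$. Put
$$\psi(u)=\operatorname{dist}(x(u),\Gamma),\qquad \mathcal D=\{u:\|u\|\le M,\ \|x(u)\|\le2R\},$$
$$C_i=\operatorname{conv}\{u\in\mathcal D:\|\Phi(u)\|\le\Lambda^i\}\qquad(i=0,1,\dots).$$
The function $\psi$ is convex, is at most $2R$ on $\mathcal D$, and vanishes at $u^*$. The sets $C_i$ are compact and increasing. By Theorem 1, each contains $u^*$ and $\mathbb B_1$.

The next lemma is a quantitative form of the local boundedness of monotone maps [16].

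**Lemma 7.** If $u+\mathbb B_r\subset C_i$ with $r=2^{-J}/(4P)$, then $\|\Phi(u)\|\le\Lambda^{i+1}$.

*Proof.* Let $\Psi=T^T\Phi$ and assume $\Psi(u)\ne0$. Write $u+r\Psi(u)/\|\Psi(u)\|$ as a convex combination $\sum\lambda_ju_j$, with $u_j\in\mathcal D$ and $\|\Phi(u_j)\|\le\Lambda^i$. Monotonicity gives
$$r\|\Psi(u)\|=\sum_j\lambda_j\Psi(u)^T(u_j-u)\le\sum_j\lambda_j\Psi(u_j)^T(u_j-u)\le2M\|T\|\Lambda^i.$$
Hence $\|\Phi(u)\|\le2M^2\Lambda^i/r=\Lambda^{i+1}$. ∎

We can thus distinguish points well inside $C_i$ from points outside $C_{i+1}$. This is weaker than the membership oracle used for convex optimization in [10], because the two sets may be far apart. We will average the gauge functions of $P$ consecutive levels, so that the gaps telescope.

The average is minimized with the following lemma. Results of this kind go back to Nemirovski and Yudin [15]; we include a proof with the constants we need.

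**Lemma 8.** Let $\varphi:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, and let $|\tilde\varphi-\varphi|\le\nu$ on $\mathbb B_n$. From $n^{O(1)}$ values of $\tilde\varphi$ in $\mathbb B_n$ one can compute $v$ with
$$\|v\|_\infty=1,\qquad\varphi(v)\le\min_{\|w\|_\infty=1}\varphi(w)+\alpha.$$

*Proof.* Let $Q$ be a facet of $[-1,1]^n$, and let $c\in Q$. We first find an approximate subgradient at $c$.

Put $h=\alpha^5$. Starting at $v=c$, move to a neighbor $v\pm he_j$ as long as this increases
$$\tilde\varphi(v)-\|v-c\|^2/\alpha^2$$
by more than $\nu$. Every visited point satisfies $\|v-c\|^2/\alpha^2\le\|v-c\|+2\nu$, so $\|v-c\|\le2\alpha^2$. The total increase is at most $\alpha^2/4+2\nu$, so there are at most $1/\nu$ moves.

At the final point put $g=2(v-c)/\alpha^2$, so that $\|g\|\le4$. For any subgradient $s$ of $\varphi$ at $v$,
$$\pm hs_j\le\varphi(v\pm he_j)-\varphi(v)\le\pm hg_j+h^2/\alpha^2+3\nu.$$
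Thus $\|s-g\|_\infty\le4\alpha^3$. For $w\in Q$ it follows that
$$\varphi(w)\ge\varphi(c)+s^T(w-c)-4\alpha^2\ge\varphi(c)+g^T(w-c)-5\alpha^2. \tag{13}$$

Now perform $\alpha^{-4}$ steps $c\leftarrow\Pi_Q(c-\alpha g/32)$, recomputing $g$ each time. Telescoping $\|c-w\|^2\le4n$ shows that the mean of $g^T(c-w)$ over these steps is at most $64n\alpha^3+\alpha/4$. By (13), some iterate is within $\alpha/2$ of the minimum over $Q$.

Do this for all $2n$ facets, and return the iterate with the smallest value of $\tilde\varphi$. This last choice costs at most $2\nu\le\alpha/2$. ∎

#### 2.2.1 Feasibility Algorithm

The algorithm maintains an ellipsoid $o+B\,\mathbb B_1$, a level $s$, and a distance bound $\rho$.

For $i\ge s$ and $\|v\|\le n$, let $\tilde\varphi_i(v)$ be the smallest $r\in\{\nu/2,\nu,3\nu/2,\dots,2n\}$ such that $u=o+Bv/r$ satisfies
$$u\in\mathcal D,\qquad\psi(u)\le\rho,\qquad\|\Phi(u)\|\le\Lambda^{i+1}. \tag{14}$$
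The proof of Lemma 9 shows that such an $r$ exists.

**Algorithm 2.**

1. Run Algorithm 1. Put $o=0$, $B=I$, $s=0$ and $\rho=2R$.
2. If $\rho\le\delta$, return $\bar x=\Pi_\Gamma(x(o))$.
3. *(Shrink.)* If $\psi(o)\le(1-\alpha^2)\rho$, put $B\leftarrow B/2$ and $\rho\leftarrow(1-\alpha^2/2)\rho$, and go to Step 2.
4. *(Grow.)* Otherwise apply Lemma 8 to $\tilde\varphi=\frac1P\sum_{i=s}^{s+P-1}\tilde\varphi_i$. With its output $v$ and $e=v/\|v\|$, put
$$o\leftarrow o+6Be,\qquad B\leftarrow B\big[(1-\tfrac1n)(I-ee^T)+6ee^T\big],\qquad s\leftarrow s+P,$$
and go to Step 2.

#### 2.2.2 Convergence Analysis

**Lemma 9.** Algorithm 2 is well defined. It makes at most $J_0$ shrinking steps and at most $J$ growing steps. At all times
$$o+B\,\mathbb B_1\subset C_s\cap\{\psi\le\rho\}, \tag{15}$$
and the smallest singular value of $B$ is at least $2^{-J}$.

*Proof.* The bound on the shrinking steps follows from $2R(1-\alpha^2/2)^{J_0}\le\delta$.

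A shrinking step multiplies $|\det B|$ by $2^{-n}$. A growing step multiplies it by $6(1-1/n)^{n-1}>2$. While (15) holds, we have $\|B\|\le M$. So there have been at most $J$ growing steps, and the smallest singular value is at least $2^{-nJ_0}M^{-n}\ge2^{-J}$.

It remains to prove (15) by induction. It holds initially by Theorem 1. A shrinking step preserves it, because
$$\psi(o+Bv/2)\le\tfrac12\psi(o)+\tfrac12\psi(o+Bv)\le(1-\alpha^2/2)\rho\qquad(\|v\|\le1).$$

Consider a growing step. For $i\ge s$ define
$$A_i=\{v:o+Bv\in C_i,\ \psi(o+Bv)\le\rho\},\qquad\varphi_i(v)=\inf\{r>0:v/r\in A_i\}.$$
The sets $A_i$ are compact, convex and increasing, and they contain $\mathbb B_1$. Hence the gauges $\varphi_i$ are convex, 1-Lipschitz and nonincreasing in $i$.

We claim that
$$\varphi_{i+1}(v)\le\tilde\varphi_i(v)\le\varphi_i(v)+\nu\qquad(\|v\|\le n). \tag{16}$$
If $r$ passes (14), then $v/r\in A_{i+1}$, which gives the lower bound. For the upper bound, take a grid value $r\in[\varphi_i(v)+\nu/2,\ \varphi_i(v)+\nu]$. Then $\varphi_i(v/r)\le1-1/(4P)$, so the ball of radius $1/(4P)$ about $v/r$ lies in $A_i$. The ball of radius $2^{-J}/(4P)$ about $o+Bv/r$ therefore lies in $C_i$. By Lemma 7, $r$ passes (14). This proves (16).

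Let $\varphi=\frac1P\sum_{i=s}^{s+P-1}\varphi_i$. Averaging (16) gives, on $\mathbb B_n$,
$$\varphi-\nu\le\varphi-\frac{\varphi_s-\varphi_{s+P}}P\le\tilde\varphi\le\varphi+\nu.$$
So Lemma 8 applies.

Next we show that the minimum in Lemma 8 is small. The vector $v^*=B^{-1}(u^*-o)$ lies in every $A_i$, and it is nonzero because $\psi(o)>0$. The point $o$ lies on the segment between $u^*$ and $o-Bv^*/\|v^*\|$. By convexity,
$$(1-\alpha^2)\rho<\psi(o)\le\frac{\|v^*\|}{1+\|v^*\|}\,\rho.$$
Hence $\|v^*\|>\alpha^{-2}-1\ge\sqrt n/\alpha$, and so $\varphi(v^*/\|v^*\|_\infty)\le\alpha$.

The output $v$ of Lemma 8 thus satisfies $\|v\|\ge1$ and
$$\varphi_{s+P}(v)\le\varphi(v)\le2\alpha=\frac1{12n}.$$
Therefore $12ne\in A_{s+P}$. By convexity, $A_{s+P}$ contains $(1-1/n)\mathbb B_1+[0,12e]$. This set contains the ellipsoid with center $6e$, semi-axis $6$ along $e$, and all other semi-axes $1-1/n$. Its image under $v\mapsto o+Bv$ is the updated ellipsoid, so (15) is preserved. ∎

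We now reach the main result.

**Theorem 2.** Suppose that (A1) and (A2) hold and that the parameters satisfy (C1)–(C3). Then Algorithm 2 returns
$$\bar x\in\Gamma\quad\text{with}\quad\|G(\bar x)\|\le\varepsilon$$
after at most
$$n^{O(1)}\ln(1/\eta)\,\ln^2(1/\sigma) \tag{17}$$
evaluations of $G$ and projections onto $\Gamma$.

In particular, if $\omega(t)\le Lt^\vartheta$ with $L\ge1$ and $0<\vartheta\le1$, the parameters can be chosen so that this number is at most
$$C_\vartheta\,n^{O(1)}\ln^{10}(KL/\varepsilon). \tag{18}$$
The exponents of $n$ are absolute constants, and $C_\vartheta$ depends only on $\vartheta$.

*Proof.* By Lemma 9, the algorithm stops with $s\le JP$, $\psi(o)\le\delta$ and $o+\mathbb B_{2^{-J}}\subset C_s$. Lemma 7 gives $\|\Phi(o)\|\le\Lambda^{JP+1}$. By part 4 of Theorem 1,
$$\|G(x(o))\|\le M^2\varepsilon_1\Lambda^{JP+1}=\varepsilon/2.$$
Since $0\in\Gamma$, both $x(o)$ and its projection lie in $\mathbb B_{2R}$. Therefore
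$$\|G(\bar x)\|\le\varepsilon/2+\omega(\delta)\le\varepsilon.$$

Theorem 1 bounds the cost of the first phase. One value of $\tilde\varphi$ needs at most $4P^2$ tests (14), so a growing step costs $n^{O(1)}$ evaluations and projections. The second phase has at most $J_0+J=O(n^3\ln(1/\eta))$ steps. This proves (17).

In the Hölder case put $\lambda=\ln(KL/\varepsilon)$. Take each of $\delta,\eta,\sigma$ within a factor 2 of the largest value that the Hölder bound allows. Up to factors $C_\vartheta n^{O(1)}$, we obtain in turn:

- $\ln(1/\delta)$, $J$ and $\ln\Lambda$ are at most $\lambda$;
- $\ln(1/\varepsilon_1)$, $\ln(1/\eta)$ and $m$ are at most $\lambda^2$;
- $\ln(1/\varepsilon_2)$ and $\ln(1/\sigma)$ are at most $\lambda^4$.

Substituting into (17) gives (18). ∎

**Corollary 1.** There is a deterministic method, using no problem constants, with the following property. Under (A1) and (A2), the best feasible point $\bar x_k$ among its first $k$ evaluations satisfies
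$$\lim_{k\to\infty}\|G(\bar x_k)\|=0.$$
If the Hölder bound of Theorem 2 holds for an admissible $K$ that is a power of two, then residual $\varepsilon$ is reached after $C_\vartheta\,(n\ln(KL/\varepsilon))^{O(1)}$ evaluations.

*Proof.* First evaluate $G(0)$. In stage $j=1,2,\dots$, run Algorithm 2 for all tuples
$$(K,1/\varepsilon,1/\delta,1/\eta,1/\sigma)\in\{2,4,\dots,2^j\}^5$$
that satisfy $K\ge\max\{100,n+1\}$, $\eta\le\delta/(16R^2)$ and $\sigma\le\varepsilon_2$. Abandon a run if a step is impossible or a loop exceeds the length proved above. Evaluate $G$ at every output; all outputs lie in $\Gamma$.

By (17), the first $j$ stages cost at most $n^{O(1)}j^9$ evaluations. For every accuracy $2^{-i}$, some stage contains a tuple with admissible $K$ that satisfies (C1)–(C3), and that run succeeds. In the Hölder case, the proof of Theorem 2 shows that this happens by stage $C_\vartheta n^{O(1)}\lambda^4$. ∎

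**Remark 1.** Convergence alone could be obtained by enumerating a dense subset of $\Gamma$. The substance of the result is the polynomial count, which Section 3 shows to be impossible under the Minty form of (3).

**Remark 2.** The only step that is not explicit linear algebra is the choice of $\widehat W$, and it needs no evaluation of $G$. It can be made by sampling. The inequality of Brudnyi and Ganzburg [5] states that
$$\sup_{\mathcal V}|f|\le\big(4N\operatorname{vol}\mathcal V/\operatorname{vol}\mathcal U\big)^n\sup_{\mathcal U}|f|$$
for a polynomial $f$ of degree at most $n$, a convex body $\mathcal V\subset\mathbb R^N$, and a subset $\mathcal U\subset\mathcal V$ of positive measure. Combine this with Lemma 2 and $64N^2K<K^6$. A uniformly random point of $E[1/(4N)]$ then satisfies $|\det H|\ge K^{-6n}$ with probability at least $1/2$. In the Hölder case, Algorithm 2 therefore also needs only an expected polynomial number of real arithmetic operations.

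## 3 Test Problems

The following problems are treated analytically. They show what fails when the method or the assumptions are changed. In the lower bounds, the output of a method counts as an evaluated point.

**Problem 3.1 (two exchanged equations).** Let $G(x)=(x_2,x_1)^T$ and $\Gamma=\mathbb R^2$. Condition (3) holds with the permutation matrix that exchanges the two coordinates.

On the line spanned by $(1,-1)^T$ we have $G(x)=-x$. Start GMOPCGM or GCGPM at a nonzero point of this line. Their directions are linear combinations of residuals and earlier directions, so the iteration stays on the line. The descent condition forces $p_k=c_kx_k$ with $c_k>0$, and (2) becomes
$$x_{k+1}=(1+\gamma\alpha_kc_k)x_k.$$
The residual norm increases at every step for which the iteration is defined.

**Problem 3.2 (feasible evaluations do not suffice).** Let $\Gamma=\mathbb B_1$. For a unit vector $v$, put
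$$G_v(x)=\min\{1,\ 2-4v^Tx\}\,e_1.$$
Choose an orthogonal $H_*$ with $H_*^Te_1=-v$. Then $H_*^TG_v(x)=\max\{-1,4v^Tx-2\}\,v$ is monotone, and $x^*=v/2$ solves (1).

For a uniformly random unit vector $v$ and a fixed unit vector $w$, the probability of $v^Tw>t$ is at most $e^{-nt^2/2}$ [3, Lemma 2.2]. For each fixed $x\in\mathbb B_2$, we therefore have $G_v(x)=e_1$ except with probability $e^{-n/128}$.

Consider any method, possibly randomized, that evaluates only in $\mathbb B_2$. Fix its random choices and list the first $k$ points it queries when all answers are $e_1$. With probability at least $1-ke^{-n/128}$ over $v$, these answers are all correct. Averaging over the random choices shows that some $G_v$ requires at least $\frac12e^{n/128}$ evaluations to reach a residual below 1 with probability $1/2$.

**Problem 3.3 (the Minty form does not suffice).** Keep $\Gamma=\mathbb B_1$ and put
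$$\widetilde G_v(x)=\chi(x)G_v(x),\qquad\chi(x)=\Pi_{[0,1]}(2-\|x\|).$$
This map is 10-Lipschitz and vanishes at $x^*$. With the same orthogonal $H_*$,
$$\widetilde G_v(x)^TH_*(x-x^*)\ge0\qquad\text{for all }x\in\mathbb R^n.$$
For each fixed $x\in\mathbb R^n$, we have $\widetilde G_v(x)=\chi(x)e_1$ except with probability $e^{-n/128}$. Since $\chi=1$ on $\Gamma$, the previous argument gives the same exponential lower bound for finding a feasible point with residual below 1. This time the evaluations may be made anywhere.

**Problem 3.4 (dependence on the dimension is necessary).** Let $G(x)=Ux-e_1$ with $U$ orthogonal, and let $\Gamma=\mathbb B_1$. Then (A1) and (A2) hold with $H_*=U$.

Against a deterministic method that makes fewer than $n$ queries, define $U$ gradually by sending the Gram–Schmidt vectors of the queries to $e_2,e_3,\dots$. Every queried point then satisfies $Ux\perp e_1$, so $\|G(x)\|\ge1$.

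## Conclusion

Convex constrained monotone equations remain solvable with polynomially many evaluations after an unknown invertible linear transformation of the equations and the variables. Continuity suffices for convergence, and Hölder continuity gives a bound polynomial in $n$ and $\log(1/\varepsilon)$. No uniqueness of the zero, error bound or constraint qualification is needed.

The result concerns worst-case complexity in exact arithmetic. The exponents are large and the outer ellipsoid needs $O(n^4)$ storage, so the existing methods remain preferable when $G$ is known to be monotone. We do not know whether the power of the logarithm in (18) can be reduced to one.
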